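# Arbitrarily Weak Tailored Fields Steer Mixed Spherical Spin Glasses to the Algorithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the asymptotic energy of gradient flow in mixed spherical spin glasses is not stable against small forces. We treat every finite mixture with at least two interaction orders and no linear term, taking $N\to\infty$ before $t\to\infty$. A field of arbitrarily small amplitude, which decays to zero and is computed from the sample and the initial condition, drives a quench from a random configuration to the algorithmic bound $E_{\rm alg}$. After the initial transient, the trajectory stays nearly stationary and the bulk of its Hessian spectrum stays nearly marginal. The marginal energies that such fields can select form an interval $[E_{\rm alg},E_{\rm top}]$ of positive length, even where the free quench is predicted to be optimal. For $(p+s)$ models we determine both endpoints as $s\to\infty$. The mechanism is geometric: any two nearly marginal states built from boundedly many gradient evaluations are joined by a path of such states. We do not determine the energy of the unperturbed quench.

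---

*Introduction.—* A mean-field glass quenched to zero temperature slows down near marginal states, where the gradient vanishes and the Hessian spectrum touches zero. In the pure spherical $p$-spin model all such states have the same energy. Aging then takes place near this threshold [1,2], and convergence to it has been proven for Langevin dynamics in the low-temperature limit [3].

In mixed models, marginal states occupy a range of energies. Counting them bounds the outcome of the dynamics [4], and numerical studies find that the outcome depends on the preparation [5,6]. A replica calculation shows that typical marginal minima away from the threshold are isolated from one another, and leaves atypical ones open [7].

Lang, Citro, Leuzzi, and Ricci-Tersenghi [8] recently predicted the energy reached from a random configuration. They solve the asymptotic aging equations and keep the stable solution of highest energy. They compare it with

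$$E_{\rm alg}=-\int_0^1 dq\,\sqrt{f''(q)},$$

where $f$ is the covariance function. This is the limit of stable algorithms [9]. It is attained by algorithms that move outward through the interior of the sphere [10] and end at marginal states [11]. Ref. [8] predicts equality with $E_{\rm alg}$ in the phase with a continuous hierarchy of temperatures (FRSB), and a strict gap for mixed $(p+s)$ models with $p\ge3$.

The asymptotic equations discard all terms that vanish at long times, and weak random driving is found to preserve the effective temperature of aging [12]. One may therefore hope to strengthen these predictions so that they hold under any sufficiently weak force.

Here we show that no such strengthening is possible, for any finite mixture of at least two orders. Nearly marginal states of different energies are connected by almost flat paths. A vanishing field, tailored to the sample and the initial condition, can carry the system along them, down to $E_{\rm alg}$ or up to a higher energy $E_{\rm top}$. In the FRSB phase, and in part of the one-step (1-RSB) phase, $E_{\rm top}$ lies strictly above the energy selected in Ref. [8].

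*Model and accessible states.—* Let $\mathcal H$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance $Nf(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$. Throughout, $f(q)=\sum_{p\ge2}\gamma_p^2q^p$ is a finite sum with at least two nonzero terms. The spins start uniformly on the sphere $|\boldsymbol\sigma|^2=N$ and obey

$$\partial_t\boldsymbol\sigma=\Pi_{\boldsymbol\sigma}\big[-\nabla\mathcal H(\boldsymbol\sigma)+\boldsymbol h(t)\big],\tag{1}$$

where $\Pi_{\boldsymbol\sigma}$ projects onto the tangent space. The free quench has $\boldsymbol h=0$. To a configuration we attach

$$E=\frac{\mathcal H}{N},\qquad \mu=-\frac{\boldsymbol\sigma\cdot\nabla\mathcal H}{N},\qquad r=\frac{|\nabla\mathcal H+\mu\boldsymbol\sigma|}{\sqrt N}.\tag{2}$$

We call it *$\eta$-marginal* if $r<\eta$ and $|\mu-\mu_{\rm mg}|<\eta$, where $\mu_{\rm mg}=2\sqrt{f''(1)}$. This is the marginality condition of Ref. [8]. It places the edge of the bulk Hessian spectrum near zero and says nothing about isolated eigenvalues.

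In the End Matter we construct orthonormal vectors $\boldsymbol u_1=\boldsymbol\sigma(0)/\sqrt N,\boldsymbol u_2,\dots$. Each is obtained from independent random vectors and a number of gradient evaluations that does not grow with $N$. A vector is *accessible* if it equals $\sqrt N\sum_jx_j\boldsymbol u_j$, where $x$ is deterministic, finitely supported, and independent of $N$. We identify it with $x$. A path or a field is accessible if its coefficients are piecewise continuous and only finitely many are used on each bounded time interval.

Up to errors $o(\sqrt N)$, accessible vectors are closed under fixed linear combinations and under evaluating $\nabla\mathcal H$ in the ball. The quantities (2) converge in probability as $N\to\infty$, both for accessible configurations and for solutions of (1) with accessible fields. From now on $E,\mu,r$ denote these limits.

*Growth equations.—* In the basis $\boldsymbol u_j$, the function $-\mathcal H/N$ converges to a deterministic polynomial $\mathcal E$ on $\ell^2$. For $m\neq0$ in the unit ball, write

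$$q=|m|^2,\qquad \nabla\mathcal E(m)=\mu m+g,\qquad g\perp m,\qquad r=|g|.$$

On the unit sphere this agrees with (2), and $E=-\mathcal E$. Define

$$a(q)=\sqrt{f''},\qquad b(q)=\sqrt{qf'''+q^2f''''-(qf''')^2/f''}.$$

The ratio $b^2/f''$ is the variance of $p$ under weights proportional to $\gamma_p^2p(p-1)q^{p-2}$. Hence $a$, $b$ and $f'''$ are positive on $(0,1]$. The functions $b$ and $(qa)'$ are bounded.

A *control* is a triple $(k,\alpha,\beta)$ with $\alpha\ge0$ and $k^2+\alpha^2+\beta^2\le1$. Set

$$\Sigma=\sqrt{1-k^2}-\sqrt{1-k^2-\alpha^2-\beta^2}.$$

A *profile* consists of a piecewise continuous control on $(0,1]$ and functions $\mathcal E(q)$, $\mu(q)$, $r(q)\ge0$. We require $\mathcal E,\mu,r^2$ to be continuous and piecewise $C^1$, with $\mathcal E\to0$ and $q\mu\to0$ as $q\to0$, and

$$\mathcal E'=ak,\qquad (q\mu)'=2k\,(qa)'+b\beta,\tag{3}$$

$$(r^2)'\ \ge\ (\mu-2ak)^2+a^2\Sigma^2-2\alpha\sqrt{f'''}\,r.\tag{4}$$

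These relations describe growth by small orthogonal steps. The control $(1,0,0)$ is Subag's algorithm [10]. The parameter $\alpha$ tilts the step so as to reduce the gradient, in the spirit of Hessian descent on a sum of squares [13].

The next two lemmas, proven in the End Matter, show that every accessible configuration has a profile and that families of profiles can be realized continuously. The letter $C$ denotes constants that depend only on $f$.

**Lemma 1.** For every accessible configuration $x$ there is a continuous curve $m(q)$, $0<q\le1$, using finitely many coordinates, with $|m(q)|^2=q$ and $m(1)=x$. Its values of $\mathcal E,\mu,r$ form a profile with a continuous control.

**Lemma 2.** Let $0<q_*<1/2$. Let $P_t$, $0\le t\le1$, be profiles that are jointly continuous in $(t,q)$, apart from jumps of the control at finitely many fixed $q$. Let $m_t$ be a continuous path using finitely many coordinates, with $q_*\le|m_t|^2\le1$. Suppose that whenever $|m_t|^2>q_*$, the point $m_t$ has the same $\mathcal E$ and $\mu$ as $P_t$ at $q=|m_t|^2$, and no larger $r$.

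Then there is a continuous accessible path $x_t$ on the unit sphere, with $x_t=m_t$ whenever $|m_t|=1$, that has the following property. Compared with the values of $P_t$ at $q=1$, its $\mathcal E$ and $\mu$ differ by at most $Cq_*^{1/4}$, and its $r$ is larger by at most $Cq_*^{1/4}$.

*Marginal paths.—* Our main geometric result is that accessible configurations can be joined without crossing any barrier, either in the energy or in the gradient norm.

**Theorem 1.** Let $x_0,x_1$ be accessible configurations and let $\zeta>0$. Write $E_\theta=(1-\theta)E(x_0)+\theta E(x_1)$, and define $\mu_\theta$ and $r_\theta$ likewise. There are a continuous accessible path $x_t$ on the sphere from $x_0$ to $x_1$, and a continuous nondecreasing function $\theta(t)$ from $0$ to $1$, such that

$$|E(x_t)-E_{\theta(t)}|\le\zeta,\qquad |\mu(x_t)-\mu_{\theta(t)}|\le\zeta,\qquad r(x_t)\le r_{\theta(t)}+\zeta .$$

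In particular, any two accessible $\eta$-marginal configurations are joined by a path of $\eta$-marginal configurations.

*Proof.* Take the curves $m_0(q),m_1(q)$ and their profiles from Lemma 1. Add $\zeta^2/4$ to $r^2$ in both profiles. Since $\alpha\ge0$, this preserves (4), which now reads

$$r'\ge\frac{(\mu-2ak)^2+a^2\Sigma^2}{2r}-\alpha\sqrt{f'''}.\tag{5}$$

The number $\Sigma$ is the least $y\ge0$ for which

$$\sqrt{\alpha^2+\beta^2+y^2}\le\big(2y\sqrt{1-k^2}\big)^{1/2}.$$

The left side is convex. The right side is a geometric mean of concave functions, so it is concave. Thus $\Sigma$ is a convex function of the control. Since $y^2/r$ is convex, the right side of (5) is jointly convex in $(\mu,r,k,\alpha,\beta)$. Equations (3) are linear. Interpolating $\mathcal E,\mu,r$ and the control linearly, with weight $\theta$, therefore gives a profile.

Now follow a path in the ball in three stages. Move inward along $m_0$ to $q=q_*$, keeping $\theta=0$. Move on the sphere $|m|^2=q_*$ to $m_1(q_*)$ while $\theta$ increases to $1$. Then move outward along $m_1$. Lemma 2 applies to this path, and small $q_*$ gives the claim. ∎

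There is no conflict between a small gradient and a finite change of energy, because the paths are long. The effect resembles Whitney's function that is not constant on a connected set of critical points [14].

*Selection by weak fields.—* Let $\mathcal I$ be the set of energies $E_*$ such that, for every $\eta>0$, some accessible $\eta$-marginal configuration has $|E-E_*|<\eta$. To enter the marginal states from a random start we need one more lemma, also proven in the End Matter. Its counterparts for Langevin dynamics are due to Sellke [3] and to Huang and Sellke [15].

**Lemma 3.** The free quench has $r(t)\to0$ and $\limsup_{t\to\infty}\mu(t)=\mu_{\rm mg}$.

**Theorem 2.**

(a) $\mathcal I$ is a compact interval $[E_{\rm alg},E_{\rm top}]$. It contains the limiting energy of the free quench.

(b) For every $E_*\in\mathcal I$ and $\eta>0$ there is an accessible field, with $\sup_t|\boldsymbol h(t)|\le\eta\sqrt N$ and $|\boldsymbol h(t)|/\sqrt N\to0$, such that

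$$E(t)\to E_*,\qquad \mu(t)\to\mu_{\rm mg},\qquad r(t)\to0 .\tag{6}$$

The trajectory stays within $\eta\sqrt N$ of the free quench up to some time $t_0$ and is $\eta$-marginal at all later times. Conversely, if any accessible field produces (6), then $E_*\in\mathcal I$.

(c) The lower endpoint can also be approached with a time-independent potential. For every $\eta>0$ there are a time $t_1$ and a smooth function $\mathcal V$ of finitely many overlaps $\boldsymbol\sigma\cdot\boldsymbol u_j$, with $|\mathcal V|\le\eta N$ and $|\nabla\mathcal V|\le\eta\sqrt N$ on the sphere, such that the following holds with probability tending to one. The gradient flow of $\mathcal H+\mathcal V$ from $\boldsymbol\sigma(0)$ has $\mathcal H/N\le E_{\rm alg}+\eta$ for all $t\ge t_1$.

*Proof of (a).* Lemma 1 and $k\le1$ give $E\ge E_{\rm alg}$ for every accessible configuration. Lemma 2, applied to a constant family, shows that

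$$\text{every profile with }\mu(1)=\mu_{\rm mg}\text{ and }r(1)=0\text{ has }-\mathcal E(1)\in\mathcal I.\tag{7}$$

The control $(1,0,0)$, with $\mu=2a$ and $r=0$, then gives $E_{\rm alg}\in\mathcal I$. The set $\mathcal I$ is closed and bounded, and it is convex by Theorem 1. The free quench has monotone energy, and at each time it is a limit of accessible configurations. Its limiting energy therefore lies in $\mathcal I$ by Lemma 3.

*Proof of (b).* By Lemma 3, the free quench is $(\eta/2)$-marginal at some time $t_0$. Truncate its trajectory on $[0,t_0]$ to sufficiently many coordinates and normalize. This gives an accessible path, arbitrarily close to the free one, with $|\dot x-g(x)|<\eta$. It ends at an $(\eta/2)$-marginal point $x_0$.

Choose $\eta_j\downarrow0$ with $\eta_0=\eta/2$, and accessible $\eta_j$-marginal points $x_j$ with $E(x_j)\to E_*$. Join $x_j$ to $x_{j+1}$ through $\eta_j$-marginal points by Theorem 1, with errors $\zeta_j\to0$. Approximate each path by a piecewise smooth one and traverse it at speed at most $\eta_j$, taking at least unit time.

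The resulting $x(t)$ solves the limiting equation of motion with field $h=\dot x-g(x)$. On the $j$th path, $|h|\le2\eta_j$. As shown in the End Matter, the solution of (1) with this field converges to $x(t)$ on bounded time intervals. For the converse, the state under any accessible field is at each time a limit of accessible configurations. ∎

Part (c) is proven in the End Matter.

*Range of asymptotic energies.—* In a pure model $\mu=-pE$, so marginality fixes the energy. Every mixed model behaves differently.

**Theorem 3.**

(a) $E_{\rm top}>E_{\rm alg}$ for every mixture considered here.

(b) Let $f=\lambda q^p+(1-\lambda)q^s$ with $2\le p<s$ and $0<\lambda<1$. Then $E_{\rm top}\le-2\sqrt{(1-\lambda)(1-1/s)}$. As $s\to\infty$ at fixed $p$ and $\lambda$,

$$E_{\rm top}\to-2\sqrt{1-\lambda},\qquad E_{\rm alg}\to-2\sqrt{1-\lambda}-2\sqrt{\lambda(1-1/p)}.\tag{8}$$

The proof, by explicit profiles, is in the End Matter.

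In the FRSB phase the energy selected in Ref. [8] is $E_{\rm alg}$. By part (a), it is then the lowest point of an interval of positive length. In the 1-RSB phase the selected energy is

$$E_1=-\frac{f'(1)-f(1)}{\sqrt{f''(1)}}-\frac{f(1)\sqrt{f''(1)}}{f'(1)}\ \xrightarrow{\ s\to\infty\ }\ -2\sqrt{1-\lambda}-\frac{\lambda}{\sqrt{1-\lambda}}.$$

Ref. [8] places the models with $p=2$ and $\lambda<1/3$ in this phase for all $s$. For such $\lambda$ and large $s$, Eq. (8) gives $E_{\rm alg}<E_1<E_{\rm top}$, so vanishing fields can select energies on either side of the prediction. Taking $s\to\infty$ and then $\lambda\to1$ makes $E_{\rm top}/E_{\rm alg}$ arbitrarily small.

*Discussion.—* Theorems 2 and 3 limit the predictions of Ref. [8] in two ways. The gap predicted for $p\ge3$ does not survive arbitrarily small gradient errors, or even a static perturbation with uniformly small gradient. The maximum-energy rule cannot be extended from the solutions of the aging ansatz to all accessible marginal states. A proof of the predicted energies must therefore use information that arbitrarily small forces destroy.

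None of this contradicts the predictions for the free quench. Our perturbations depend on the sample and the initial condition, and the second derivatives of $\mathcal V$ are not small. We do not bound the duration of the protocol, control isolated Hessian eigenvalues along the paths, or compute effective temperatures. Whether a vanishing field chosen without knowledge of the couplings can shift the energy remains open.

## End Matter

*Deterministic landscape.—* The following reduction is a tensor version of the Householder reduction of Gaussian matrices [16]. A related tree basis for matrix iterations appears in Ref. [17].

Define *trees* recursively. There are countably many one-vertex trees, called *seeds*. If $\gamma_p>0$ and $A$ is a multiset of $p-1$ trees, then $[A]$ is a tree with children $A$. Every leaf is thus a seed. Enumerate the trees, starting with a seed, so that children precede parents. Let $e_1,e_2,\dots$ be the corresponding basis of $\ell^2$. In multi-index notation, put

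$$c_A=\gamma_p\sqrt{p!/A!},\qquad \xi(x)=\sum_Ac_Ax^Ae_{[A]},\qquad \mathcal E(x)=\langle x,\xi(x)\rangle .$$

Equivalently, $\xi(x)=\sum_p\gamma_p\sqrt p\,I_p(x^{\otimes(p-1)})$, where the $I_p$ are isometries on symmetric tensors with orthogonal ranges. So $\mathcal E$ is a continuous polynomial, $|\nabla\mathcal E(x)|\le C|x|$ on the unit ball, and

$$\langle\xi(x),\xi(y)\rangle=f'(\langle x,y\rangle).\tag{9}$$

A rotation $O$ of the seeds extends to $\ell^2$ by the rule $OI_p=I_pO^{\otimes(p-1)}$. The extension acts on every leaf, is orthogonal, and preserves $\mathcal E,\mu,r$.

Let $H(x)=-\mathcal H(\sqrt Nx)/N$. Its monomial coefficients are independent Gaussians of variance $O(1/N)$. We change basis in steps, with step $j$ rotating only the coordinates $i\ge j$.

If the $j$th tree is a seed, use an independent uniform rotation. At $j=1$, align the first axis with $\boldsymbol\sigma(0)$. If the $j$th tree is $[A]$, consider the coefficients of $x^Ax_i$ for $i\ge j$. They have not been used before, and they are independent with variance $c_A^2/N$. Rotate this vector onto the positive $j$th axis. Its length tends to $c_A$.

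The unused coefficients remain independent with their original laws. To see this, group the monomials by their total degree and by their factor in $x_1,\dots,x_{j-1}$. The rotation acts within each group. Groups used at earlier steps are zero or are left fixed. Every unused group is rotation invariant in law and independent of the rotation.

Let $\boldsymbol u_j$ be the $j$th new axis. For a tree $[A]$, it is the orthonormalized coefficient of $x^A$ in $\nabla H(\sum_{i<j}x_i\boldsymbol u_i)$. Polynomial interpolation finds it from boundedly many gradient evaluations.

Fix $n$, and choose $n'>n$ beyond the index of every $[A]$ whose children are among the first $n$ trees. If $x$ uses only the first $n$ coordinates, then $\partial_iH(x)=0$ for $i>n'$. Among the finitely many monomials in the first $n'$ coordinates, the coefficient of $x^Ax_{[A]}$ tends to $c_A$, and all others tend to zero. Hence $H\to\mathcal E$ and $\nabla H\to\nabla\mathcal E$ in probability, uniformly over such $x$ in the unit ball.

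We use one external estimate. With probability tending to one, the gradient and Hessian of $H$ have norm at most $C$ on the whole unit ball (Ref. [18], restated as Proposition 1.6 in Ref. [15]).

Let $x(t)$ solve the limiting equation $\dot x=g(x)+\Pi_xh$ with $x(0)=e_1$, on a bounded time interval. Its normalized truncations solve (1) up to a force that vanishes when $N\to\infty$ and the truncation is then removed. By Grönwall's inequality, the solution of (1) converges to $x(t)$. The same argument applies after adding to $H$ a fixed smooth function of finitely many coordinates.

*One growth step.—* Let $\mathbb H_n$ be the closed span of the trees whose leaves are among the first $n$ seeds. Call the other seeds *fresh*. Let $\mathbb K$ be the closed span of the trees with exactly one fresh leaf. The map $\nabla\mathcal E$ preserves $\mathbb H_n$.

For $m\in\mathbb H_n$, the derivative of $\xi$ at $m$ restricts to an operator $L(m)$ on $\mathbb K$. Counting fresh leaves and differentiating (9) give, for $v\in\mathbb K$ and $m,m'\in\mathbb H_n$,

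$$\mathcal E(m+v)=\mathcal E(m)+\langle v,L(m)v\rangle,\qquad L(m)^*L(m')=f''(\langle m,m'\rangle)\,\mathrm{Id}.\tag{10}$$

Let $L_w$ be the derivative of $L$ at $m$ in the direction $w\in\mathbb H_n$. Then

$$L^*L_w=f'''\langle m,w\rangle,\qquad L_w^*L_{w'}=f'''\langle w,w'\rangle+f''''\langle m,w\rangle\langle m,w'\rangle.\tag{11}$$

For a unit vector $w\perp m$, it follows that

$$S=\frac La,\qquad T_w=\frac{L_w}{\sqrt{f'''}},\qquad B=\frac{L_m-2qa'S}{b}$$

are isometries of $\mathbb K$ with mutually orthogonal ranges.

Consider the step $m\to m+\epsilon v$ with $v\in\mathbb K$ and $|v|=1$. It increases $q$ by $\epsilon^2$, and

$$\begin{aligned}\Delta\mathcal E&=\epsilon^2a\langle v,Sv\rangle,\\ \Delta(q\mu)&=\epsilon^2\big[2(qa)'\langle v,Sv\rangle+b\langle v,Bv\rangle\big],\\ \Delta(r^2)&=\epsilon^2\big[\,|(aS+aS^*-\mu)v|^2+2\langle v,L_gv\rangle\big]+O(\epsilon^4).\end{aligned}\tag{12}$$

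The error is uniform when $q$ is bounded away from zero. The first line is (10), and the second is its radial derivative.

For the third line, decompose $\nabla\mathcal E(m+\epsilon v)-\mu\,(m+\epsilon v)$ using (10). Its $\mathbb H_n$ component is $g+\epsilon^2\nabla_m\langle v,L(m)v\rangle$. Its $\mathbb K$ component is $\epsilon(L+L^*-\mu)v$. The remaining component is $O(\epsilon^2)$. The new multiplier differs from $\mu$ by $O(\epsilon^2)$, and substituting it changes the squared norm by $O(\epsilon^4)$.

*Proof of Lemma 1.—* Suppose $x\in\mathbb H_n$. Let $m_\tau$ be obtained from $x$ by multiplying the coordinate of each tree with $j$ leaves by $\tau^{j/2}$. Then $q=|m_\tau|^2$ increases from $0$ to $1$, with positive derivative on $(0,1]$.

Rotate the first $n$ seeds toward $n$ fresh ones, by the angle whose squared cosine is $\tau/(\tau+\epsilon^2)$. This maps $m_{\tau+\epsilon^2}$ to

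$$m_\tau+\epsilon v_1+\epsilon^2v_2+O(\epsilon^3),$$

where $v_j$ has exactly $j$ fresh leaves. The gradients of $q,\mathcal E,\mu,r^2$ at $m_\tau$ lie in $\mathbb H_n$, so $v_2$ does not contribute at order $\epsilon^2$. The derivatives with respect to $q$ are therefore given by (12) with $v=v_1/|v_1|$.

Define the continuous control

$$k=\langle v,Sv\rangle,\qquad \beta=\langle v,Bv\rangle,\qquad \alpha=\sqrt{1-|S^*v|^2-\beta^2}.$$

Orthogonality of the three ranges shows that $\alpha$ is real and that $|T_w^*v|\le\alpha$. Hence $\langle v,L_gv\rangle\ge-\alpha\sqrt{f'''}\,r$. Also

$$|Sv-kv|^2=1-k^2,\qquad |S^*v-kv|^2=1-k^2-\alpha^2-\beta^2.$$

So the control lies in the unit ball, and the triangle inequality gives $|(S+S^*-2k)v|\ge\Sigma$. Finally,

$$|(aS+aS^*-\mu)v|^2=(\mu-2ak)^2+a^2|(S+S^*-2k)v|^2.$$

Equations (3) and (4) follow. The conditions at $q=0$ follow from $|\nabla\mathcal E(m)|\le C|m|$. ∎

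*Proof of Lemma 2.—* We first realize a given control in a single step. Fix a small $\delta>0$ and a large integer $J$. Replace the control by $(1-\delta)(k,\alpha,\beta)+(0,\delta,0)$, so that $\alpha\ge\delta$.

Adjoin one fresh seed $e$ to the old ones, and let $z$ be another fresh seed. Put

$$\hat g=\frac{g+\delta e}{\sqrt{r^2+\delta^2}},\qquad \Theta=\sqrt{\alpha^2+\beta^2},\qquad Y=\frac{\beta B-\alpha T_{\hat g}}{\Theta},\qquad \ell=\sqrt{1-\frac{\Theta^2}{1-k^2}}.$$

Then $Y$ is an isometry with $S^*Y=0$. Let $c_{-1}=0$, $c_0>0$, and

$$c_{j+1}+\ell c_{j-1}=k(1+\ell)c_j\qquad(j\ge0).$$

Since $|k|<1$ and $0\le\ell<1$, both characteristic roots lie inside the unit disc. We can thus normalize $\sum_jc_j^2=1$.

The operator $U=\sum_jc_jS^jY$ is an isometry, and $U^*z=0$. The vectors $U^iz$ are therefore orthonormal. Set

$$y=J^{-1/2}\sum_{i=0}^{J-1}U^iz,\qquad v=Uy,$$

so that $|v|=1$ and $\langle y,v\rangle=1-1/J$.

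The recursion says that $S^*v-kv=-\ell(Sv-kv)$. Pairing with $v$ gives $\langle v,Sv\rangle=k$. Taking norms gives

$$|(S+S^*-2k)v|=(1-\ell)\sqrt{1-k^2}=\Sigma,\qquad c_0^2=1-|S^*v|^2=\Theta^2.$$

By (11),

$$B^*v=\beta y,\qquad L_g^*v=-\alpha\sqrt{f'''}\,\langle g,\hat g\rangle\,y,\qquad r-\delta\le\langle g,\hat g\rangle\le r.$$

Thus (12) reproduces (3), and (4) with equality, up to errors that vanish uniformly as $\delta\to0$ and $J\to\infty$. The vector $v$ depends continuously on $m$ and on the control.

Starting from $m_t$, take $M$ such steps with $\epsilon^2=(1-|m_t|^2)/M$, using the control of $P_t$ at the current value of $q$. Each step uses two new seeds, the same for all $t$. The endpoint $x_t$ is a unit vector, is continuous in $t$, and equals $m_t$ if $|m_t|=1$.

Let $q_j,\mathcal E_j,\mu_j,r_j$ be the values after $j$ steps. Write $o(1)$ for errors that vanish uniformly in $t$ and $j$ as $M,J\to\infty$ and $\delta\to0$.

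Every point with $|m|^2=q_*$ has $|\mathcal E|,\,q_*|\mu|,\,r^2\le Cq_*$. By (3), every profile has $|\mathcal E|,\,q|\mu|\le Cq$. Convergence of Riemann sums then gives

$$|\mathcal E_j-\mathcal E(q_j)|+q_j|\mu_j-\mu(q_j)|\le Cq_*+o(1).$$

The difference $r_j^2-r(q_j)^2$ starts below $Cq_*$ and increases by at most $O(1/M)$ in any step. Whenever it is nonnegative, (4) and $\alpha\ge0$ bound its increment by $\epsilon^2[Cq_*/q_j+o(1)]$. The only exceptions are the boundedly many steps that contain a jump of the control. Summing,

$$r_M^2\le r(1)^2+Cq_*\ln(1/q_*)+o(1).$$

Finally, truncate $x_t$ to sufficiently many coordinates and normalize. The error is uniformly small because the path is compact. ∎

*Proof of Lemma 3.—* Along the free flow, $\dot{\mathcal E}=r^2$. Since $\mathcal E$ is bounded and $r^2$ is Lipschitz in time, $|\dot x|=r\to0$.

We next bound $\mu$ from above. Consider an accessible configuration with $\omega=\mu-\mu_{\rm mg}>0$, and its profile. By (3), $\mu(q)$ is Lipschitz on $[1/2,1]$ with a constant depending only on $f$. So $\mu-2ak\ge\omega/2$ on an interval $[1-c\omega,1]$. On that interval, (4) gives $(r^2)'\ge\omega^2/8$ wherever $r\le c'\omega^2$. Here $c,c'>0$ depend only on $f$.

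If $r(1)\le c'\omega^2$, this condition persists as $q$ decreases, and hence $r(1)^2\ge c\omega^3/8$. Since $\omega\le C$, in either case $\omega^2\le Cr(1)$. By continuity this holds on the whole unit sphere of $\ell^2$. Therefore $\limsup\mu(t)\le\mu_{\rm mg}$.

For the lower bound, let $z$ be a fresh seed. Let $G(t,t')$ be the propagator on $\mathbb K$ of the linearized flow $\dot v=(L+L^*-\mu)v$. Rotating $e_1$ toward $z$ maps solutions to solutions. Differentiating in the angle gives

$$G_{zz}(t,0)=\langle x(t),e_1\rangle\le1.$$

The polynomial $\mathcal E$ has nonnegative coefficients, so $x(t)$, $L$ and $G$ have nonnegative entries. Consequently $G_{zz}>0$, and $G_{zz}(t'',t)\ge G_{zz}(t'',t')G_{zz}(t',t)$ for $t\le t'\le t''$.

Suppose that $\mu(t)\le2a(1)-\delta$ for some $\delta>0$ and all large $t$. Since $S^*z=0$, the spectral measure of $S+S^*$ at $z$ is the semicircle law $\rho$ on $[-2,2]$. As $\dot x\to0$, for each fixed $\Delta$ we have

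$$\liminf_{t\to\infty}G_{zz}(t+\Delta,t)\ge\int\rho(du)\,e^{\Delta[\delta-a(1)(2-u)]}.$$

The right side exceeds $2$ for large $\Delta$. Then $G_{zz}(t,0)$ is unbounded, which is a contradiction. ∎

*Proof of Theorem 2(c).—* It suffices to obtain all the bounds with $C\eta$ in place of $\eta$. If the free quench gets within $2\eta$ of $E_{\rm alg}$, take $\mathcal V=0$.

Otherwise, follow the truncated free trajectory to an $\eta$-marginal point. Then follow a path from Theorem 1, with $\zeta\ll\eta^2$, to an $\eta$-marginal point with $E<E_{\rm alg}+\eta$.

The free flow has $g\ne0$ at finite times. So on the first part, $\mathcal E$ has positive derivative and the component of $g$ normal to the path is smaller than $\eta$. On the second part, $|g|<\eta$ and $\mathcal E$ is within $O(\zeta)$ of a nondecreasing function. A small perturbation in a sphere of finite dimension at least three gives a smooth embedded curve $x(t)$ from $e_1$ with the same properties. Choose a smooth $F(t)$ with $F'>0$ that equals $\mathcal E(x(t))$ on the first part and is within $C\zeta$ of it everywhere.

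Let $z$ be a fresh seed and put $W=\mathcal E+\eta\langle z,\cdot\rangle$. The function $y\mapsto W(\sqrt{1-y^2}\,x(t)+yz)$ has derivative $\eta+O(y)$. It therefore equals $F(t)$ at a smooth $y(t)=O(\zeta/\eta)$, which vanishes on the first part. This defines an embedded curve $\tilde x(t)$ along which $W$ has positive derivative. The component $\nu(t)$ of the spherical gradient of $W$ normal to this curve satisfies $|\nu|\le3\eta$.

Work in a finite-dimensional coordinate space containing $\tilde x$ and $\nu$. Prolong the curve slightly at both ends and cut $\nu$ off there. In a tube of radius $R$, write points as $\tilde x(t)+w$ with $w$ normal to the curve, and set

$$V_1=-\langle\nu(t),w\rangle\,\chi(|w|/R).$$

Here $\chi$ is a fixed smooth cutoff, equal to one near zero and supported in $[0,1)$. For small $R$ we have $|V_1|,|\nabla V_1|\le C\eta$. On the curve, $\nabla V_1=-\nu$.

With $V=\eta\langle z,\cdot\rangle+V_1$, the spherical gradient of $\mathcal E+V$ is tangent to the curve, nonzero, and points forward. Its flow thus traverses the curve in finite time. Take $\mathcal V=-NV$. The finite-$N$ flow converges to this trajectory. Afterwards $\mathcal H+\mathcal V$ keeps decreasing, so $\mathcal H/N$ stays below $E_{\rm alg}+C\eta$. ∎

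*Proof of Theorem 3.—* Write $k=1-d$. If $\alpha\geq0$ and $\alpha^2+\beta^2\le d\le1$, the control is admissible. For $d>0$ it satisfies

$$\Sigma\le(\alpha^2+\beta^2)/\sqrt d.\tag{13}$$

(a) Let $\phi=\max\{0,(q-\tfrac12)(1-q)\}$. For small $\epsilon>0$ take

$$d=\epsilon^4\phi^4,\qquad \beta=\frac{2d\,(qa)'}{b},\qquad \alpha=\frac{3\epsilon^3\phi^3}{\sqrt{f'''}},\qquad \mu=2a,\qquad r=\epsilon^3\phi^4.$$

The choice of $\beta$ ensures the second equation in (3), and the first defines $\mathcal E$. Since $b$ and $f'''$ are bounded below on $[1/2,1]$, we have $\alpha^2+\beta^2=O(\epsilon^6\phi^6)\le d$.

By (13), the right side of (4) is $O(\epsilon^8\phi^8)-6\epsilon^6\phi^7$. The left side is $8\epsilon^6\phi^7\phi'\ge-4\epsilon^6\phi^7$. So this is a profile for small $\epsilon$. By (7), $\mathcal I$ contains $E_{\rm alg}+\int_0^1a(q)\,d(q)\,dq$, which exceeds $E_{\rm alg}$.

(b) Write $a^2=a_p^2+a_s^2$ for the contributions of the two orders to $f''$. Then

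$$b=(s-p)\frac{a_pa_s}{a},\qquad 2(qa)'=\frac{pa_p^2+sa_s^2}{a}.$$

By Lemma 1, Eq. (3), and the Cauchy–Schwarz inequality, every accessible configuration satisfies

$$\mu-p\mathcal E=(s-p)\int_0^1a_s\,\frac{a_sk+a_p\beta}{a}\,dq\le(s-p)\int_0^1a_s\,dq.$$

Moreover $\mu_{\rm mg}\ge2a_s(1)=s\int_0^1a_s\,dq$. Hence

$$-E_{\rm top}\ge\int_0^1a_s\,dq=2\sqrt{(1-\lambda)(1-1/s)}.$$

For the matching bound, fix $0<c<1$ and set $q_1=1-s^{-3/4}$ and $q_2=1-s^{-1}$. Implied constants may now depend on $p,\lambda,c$, but not on $s$. We build a profile in three pieces.

On $(0,q_1]$, use the control $(c,0,0)$. Then $\mu=2ca$, and $r$ may be any constant.

On $[q_1,q_2]$, use the control $(a_s,0,a_p)/a$. Equation (3) gives $q\mu=2qa_s+\kappa$ with $\kappa$ constant. Since $a_s(q_1)\to0$, we have $\kappa\to2c\,a_p(1)>0$. The right side of (4) is $(\kappa/q)^2+a_p^2=O(1)$. Taking equality in (4), $r^2$ grows by $O(s^{-3/4})$. For large $s$, we can thus choose the initial constant so that $r(q_2)=s^{-1/4}$.

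On $[q_2,1]$, put $w=s(1-q)$. Here $a\asymp s$, $(qa)'\asymp s^2$ and $f'''\asymp s^3$. At $q_2$ we have $\mu-2a\to2c\,a_p(1)$. Take

$$d=d_0w^4,\qquad \beta=0,\qquad \alpha=\frac{5s^{3/4}w^3}{\sqrt{f'''}},\qquad r=s^{-1/4}w^4.$$

Equation (3) becomes $[q(\mu-2a)]'=-2d\,(qa)'$. Choose $d_0$ so that $\mu(1)=\mu_{\rm mg}$. Then $d_0\asymp1/s$ and $\mu-2ak=O(w^4)$. Also $\alpha^2=O(s^{-3/2}w^6)\le d$, and (13) gives $a\Sigma=O(w^4)$.

The right side of (4) is therefore $O(w^8)-10\sqrt s\,w^7$, while the left side is $-8\sqrt s\,w^7$. For large $s$ we have a profile to which (7) applies.

As $s\to\infty$, the contribution of $a_s$ to the integrals below $q_1$ vanishes, and so does that of $a_p$ above $q_1$. Hence

$$\mathcal E(1)=\int_0^1ak\,dq\ \longrightarrow\ 2c\sqrt{\lambda(1-1/p)}+2\sqrt{1-\lambda}.$$

Letting $c\to0$ gives the first limit in (8). The same splitting of $\int_0^1a\,dq$ gives the second. ∎
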